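# BOUNDARY ESTIMATION WITHOUT INDEPENDENCE: THE EXACT RATE FOR RECTIFIABLE CHANGE-CURVES, IN LINEAR TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Observations on an $n\times n$ lattice in the unit square have one mean inside an unknown region and another outside. We assume only that the boundary lies on a path of length at most $L$, and that the noise sum over each square of $w^2$ nodes has $L^p$ norm at most $\sigma w$ times the contrast, for some $p\ge2$. The case $p=2$ covers all stationary noise with summable covariances. For $L\ge4$, $\sigma\ge1$ and $\delta=\sigma L/n\le1/32$, we prove that with known means the minimax expected area of the symmetric difference has exact order $\delta(\log 1/\delta)^{1/p}$. Independent noise allows $O(\delta)$, yet a single strictly stationary, uncorrelated field forces the logarithm. A new algorithm attains the rate in $O(n^2)$ operations, which is linear in the size of the data. For fixed $L$ and $\sigma$ it keeps the rate $(\log n)^{1/p}/n$ without knowing them or the means, provided that both regions have area bounded below. By contrast, for $p=2$, least squares and cumulative sum estimators have maximal risk of order at least $n^{-2/3}$, whatever nonrandom penalty or candidate family they use.

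## 1. INTRODUCTION

A map of disease rates or rainfall may contain a region with an unusual mean. The shape of the region is unknown, the measurements are spatially dependent, and the map is large. Mu [13] asked for a boundary estimate that meets all three difficulties: it should prescribe no shape, require only decay of the noise correlations, and run in linear time. We construct such an estimate for rectifiable boundaries and determine the best possible accuracy.

We dilate the unit square to $\Omega=(0,n]^2$ and take $n$ to be a power of two. At each node $s\in J_n=\{1,\dots,n\}^2$ we observe
$$Y_s=\mu_2+(\mu_1-\mu_2)Z_s,\qquad Z_s=1_\theta(s)+\xi_s ,$$
where $\mu_1>\mu_2$ and $\theta\subset\Omega$ is the unknown region. Thus $\xi$ is the noise divided by the contrast. Except in §3.5 the means are known, so that $Z$ is observed. With $\lambda$ denoting Lebesgue measure, the risk of an estimate is
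$$R(\hat\theta;\theta,\xi)=n^{-2}E\,\lambda(\hat\theta\Delta\theta).$$

Let $\Theta(L)$ consist of the regions whose boundary lies on a path of length at most $Ln$. Write $\xi_Q=\sum_{s\in Q}\xi_s$, and let $\mathcal N_p(\sigma)$ consist of the noise fields such that
$$E|\xi_Q|^p\le(\sigma w)^p\quad\text{for every square $Q$ of $w\times w$ nodes.}\tag{1}$$

**Theorem 1.1.** *Let $p\ge2$, $\sigma\ge1$, $L\ge4$ and $\delta=\sigma L/n\le1/32$. Then*
$$c_p\,\delta\Big(\log\frac1\delta\Big)^{1/p}\le\inf_{\hat\theta}\ \sup_{\theta\in\Theta(L),\ \xi\in\mathcal N_p(\sigma)}R(\hat\theta;\theta,\xi)\le C\,\delta\Big(\log\frac1\delta\Big)^{1/p}.$$
*The algorithm of §3.2 attains the upper bound in $O(n^2)$ arithmetic operations. The lower bound holds for one strictly stationary, centered, uncorrelated field, whose law depends only on $(p,\sigma)$ and may be known to the statistician.*

Throughout, $c$ and $C$ denote positive absolute constants, and $c_p$ and $C_p$ depend only on $p$.

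For fixed $L$ and $\sigma$, summable covariances therefore give the rate $\sqrt{\log n}/n$. Independent noise gives $1/n$ (§4.3), and no finite value of $p$ in (1) closes the gap. The usual criterion functions miss the rate for $p=2$ by a power of $n$ (§4.4), so a different principle of estimation is needed.

## 2. LITERATURE REVIEW

### 2.1. Change-curve detecting methods

Carlstein & Krishnamoorthy [3] and Müller & Song [14] maximize a contrast between the two sides of a candidate boundary. Mu [13] uses the criterion
$$g_n(\vartheta)=n^{-2}\Big|\sum_{s\in\vartheta}(Y_s-\bar Y)\Big|$$
and gains speed by maximizing over all unions of pixels. The maximizer is then $\{s:Y_s>\bar Y\}$, up to complementation. Under independent Gaussian noise of fixed variance it mislabels a positive fraction of the nodes, so that algorithm does not settle the question.

Minimax rates for independent data are developed by Korostelev & Tsybakov [10] and Mammen & Tsybakov [12]. Fast methods for such data include graph cuts [8], wedgelets [6] and penalized dyadic trees [17].

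### 2.2. Methods for dependent data

Chambaz [4] studies penalized M-estimation of changes in dependent random fields. Two recent papers are closest to our problem.

Wang & Zheng [16] treat irregular regions that meet each lattice column in boundedly many segments. Under sub-Gaussian noise their penalized least squares estimate has error $O(\log n/n)$ in our units, and they extend the analysis to dependent data. The guarantee concerns the exact minimizer of their criterion. Their class of regions differs from ours.

Bonnerjee, Karmakar & Michailidis [2] give a fast algorithm under a maximal $L^p$ inequality for block sums, with $p>2$. Their regions are axis-parallel rectangles. Their noise assumption implies (1).

We know of no earlier determination of the minimax rate for general rectifiable boundaries under (1), and of no earlier fast estimate attaining it.

### 2.3. Tree-based methods

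Our downward pass is modeled on the consistency step for hierarchical counts in differential privacy; see He, Vershynin & Zhu [9]. Related problems of fitting sums on a tree appear in Benabbas et al. [1] and Chatterjee & Lafferty [5]. Lemma 3.1.2 uses Besicovitch's covering argument. The lower bound is of Assouad type, and it borrows from the grid matching problem of Leighton & Shor [11] the idea of dividing a length budget among many scales.

## 3. BOUNDARY ESTIMATE

### 3.1. Boundary candidates

For $L\ge1$, the class $\Theta(L)$ is defined by two regularity conditions.

**RC1:** $\theta$ is a Borel subset of $\Omega$.

**RC2:** the boundary $\partial\theta$, relative to $\Omega$, lies on a path of length at most $Ln$.

The path may cross and retrace itself. Holes, cusps, filaments and several components are all allowed, and the class has infinite VC dimension. We often use the fact that a convex subset of $\Omega$ meeting both $\theta$ and $\theta^c$ meets $\partial\theta$.

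A *dyadic square* is a set $Q=(iw,(i+1)w]\times(jw,(j+1)w]\subset\Omega$, with integers $i,j$ and side $w=w_Q\in\{1,2,4,\dots,n\}$. It contains $|Q|=w^2$ nodes, of which $m_Q$ belong to $\theta$. The squares of side one are the *pixels*, and every larger square has four children.

Let $N(Q)$ be the family of at most nine dyadic squares of side $w_Q$ whose closures meet that of $Q$. Their union $Q^*$ is a rectangle. Call $Q$ *mixed* if $Q^*$ contains nodes of both $\theta$ and $\theta^c$. Let $\mathcal D$ consist of $\Omega$ and all children of mixed squares. This family is not random.

**Lemma 3.1.1.** *Let $\theta\in\Theta(L)$. The path in RC2 meets at most $8Ln/w$ dyadic squares of side $w$, and $\mathcal D$ contains at most $\min\{n^2/w^2,\,144Ln/w\}$ squares of side $w$. Consequently, for $\tau\ge1$,*
$$\sum_{Q\in\mathcal D,\ w_Q>\tau}w_Q\le CLn\log\Big(2+\frac n{L\tau}\Big),\qquad \sum_{Q\in\mathcal D}|Q|\le Cn^2\log(2L).\tag{2}$$

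*Proof.* Cut the path into at most $2Ln/w$ arcs of length at most $w$. Each arc meets at most four squares of side $w$. If $Q$ is mixed, then $Q^*$ meets the path, so at most $72Ln/w$ squares of side $w$ are mixed. This gives the count for $\mathcal D$. For (2), use the bound $144Ln/w$ when $w\le n/L$ and the bound $n^2/w^2$ otherwise. □

Let $B(s,w)$ be the closed ball in the maximum norm. Given $\tau\ge1$, call a node $s\in\theta$ *thin* if, for some power of two $w$ with $72\tau<w\le n$, the ball $B(s,w)$ contains at most $18\tau w$ nodes of $\theta$. Define thin nodes of $\theta^c$ in the same way. The next lemma has no logarithm, although thinness may occur at any scale.

**Lemma 3.1.2.** *If $\theta\in\Theta(L)$, there are at most $CLn\tau$ thin nodes.*

*Proof.* By symmetry, consider the thin nodes of $\theta$, and fix a witnessing radius for each. Extend the path by a horizontal segment of length $3n$.

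Let $s$ be thin with radius $w$. The set $B(s,w/2)\cap\Omega$ contains at least $w^2/4>18\tau w$ nodes. It therefore contains a node of $\theta^c$, and so meets the path. The extended path is not contained in $B(s,w)$, so it spends length at least $w/2$ in that ball.

Repeatedly select, among the thin nodes not yet covered by a selected ball, one of largest radius. The selected balls $B(s_i,w_i)$ cover all the thin nodes of $\theta$, and
$$\|s_i-s_j\|_\infty>\max(w_i,w_j)\qquad(i\ne j).$$
If a point $z$ lies in two selected balls, their centers cannot lie in the same closed quadrant at $z$, since that would violate this inequality. Thus every point lies in at most four of the balls. It follows that $\sum_i w_i/2\le4(L+3)n\le16Ln$. The balls contain at most $18\tau\sum_iw_i\le576Ln\tau$ nodes of $\theta$. □

### 3.2. Estimation algorithm

The algorithm has one parameter $\tau\ge1$. Put $t_Q=\tau w_Q$ and $Z_Q=\sum_{s\in Q}Z_s$.

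**Step 1 (intervals).** Assign an interval $I_Q\subset[0,|Q|]$ to each dyadic square.

- If $Z_P\le t_Q$ for all $P\in N(Q)$, call $Q$ *cold* and set $I_Q=\{0\}$.
- Otherwise, if $Z_P\ge|P|-t_Q$ for all $P\in N(Q)$, call $Q$ *hot* and set $I_Q=\{|Q|\}$.
- Otherwise call $Q$ *undecided*, and let $I_Q$ be the image of $[Z_Q-t_Q,Z_Q+t_Q]$ under truncation to $[0,|Q|]$.

**Step 2 (upward pass).** For a pixel put $b_Q=0$. For a larger square put $b_Q=\sum_{Q'}a_{Q'}$, the sum over its children. In both cases let $a_Q$ be the point of $I_Q$ nearest to $b_Q$.

**Step 3 (downward pass).** Put $f_\Omega=a_\Omega$. Given $f_Q$, define for each child
$$f_{Q'}=\begin{cases}a_{Q'}\,f_Q/b_Q,&f_Q<b_Q,\\ a_{Q'},&f_Q=b_Q,\\ a_{Q'}+(|Q'|-a_{Q'})\dfrac{f_Q-b_Q}{|Q|-b_Q},&f_Q>b_Q.\end{cases}$$

**Step 4.** Let $\hat\theta_\tau$ be the union of the pixels $Q$ with $f_Q>1/2$.

There are fewer than $4n^2/3$ dyadic squares, and each requires $O(1)$ operations. Step 3 ensures that $0\le f_{Q'}\le|Q'|$ and
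$$\sum_{Q'}f_{Q'}=f_Q,\qquad\sum_{Q'}|f_{Q'}-a_{Q'}|=|f_Q-b_Q|.\tag{3}$$

The purpose of (3) is to limit the damage done by fine-scale noise. Under (1), a square outside $\theta$ may contain a convincing false pattern. The total mass allotted to that square, however, is controlled at a coarser scale. The following lemma makes this precise.

A *pruned tree* is obtained from $\Omega$ by repeatedly replacing a square by its four children. Its leaves partition $\Omega$. Write
$$d_Q=|a_Q-m_Q|,\qquad \iota_Q=\min(m_Q,|Q|-m_Q),\qquad r_Q=\operatorname{dist}(m_Q,I_Q).$$

**Lemma 3.2.1.** *For every pruned tree, with leaves $\mathcal L$ and internal squares $\mathcal I$, the number of nodes mislabeled by $\hat\theta_\tau$ is at most*
$$4\sum_{Q\in\mathcal L}(d_Q+\iota_Q)+4\sum_{Q\in\mathcal I}r_Q .$$

*Proof.* Let $Q\in\mathcal I$, and let $m'$ be the point of $I_Q$ nearest to $m_Q$. Since $a_Q$ lies between $b_Q$ and $m'$,
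$$|a_Q-b_Q|=|b_Q-m'|-|a_Q-m'|\le\sum_{Q'}d_{Q'}-d_Q+2r_Q .$$
Summing over $\mathcal I$, the terms $d_Q$ telescope, and
$$\sum_{\mathcal I}|a_Q-b_Q|\le\sum_{\mathcal L}d_Q+2\sum_{\mathcal I}r_Q .$$
By (3), $\sum_{Q'}|f_{Q'}-a_{Q'}|\le|f_Q-a_Q|+|a_Q-b_Q|$. This also telescopes, and $f_\Omega=a_\Omega$, so
$$\sum_{\mathcal L}|f_Q-a_Q|\le\sum_{\mathcal I}|a_Q-b_Q|.$$
Combining the two bounds gives
$$\sum_{\mathcal L}|f_Q-m_Q|\le2\sum_{\mathcal L}d_Q+2\sum_{\mathcal I}r_Q .$$

Let $f_s\in[0,1]$ be the value at the pixel containing $s$. By (3), $\sum_{s\in Q}f_s=f_Q$. Hence
$$\sum_{s\in Q}|f_s-1_\theta(s)|\le\min\{f_Q+m_Q,\ 2|Q|-f_Q-m_Q\}\le|f_Q-m_Q|+2\iota_Q .$$
Sum over the leaves. Each mislabeled node contributes at least $1/2$ to the left side, which proves the lemma. □

### 3.3. Spatial autocorrelation

If $\xi$ is centered and stationary with summable covariances, then (1) holds with $p=2$ and $\sigma^2=\sum_{s\in\mathbb Z^2}|\operatorname{cov}(\xi_0,\xi_s)|$. This is the variance bound on which [13] relies. For larger $p$, condition (1) holds for fields with summable $L^p$ physical dependence coefficients [7]. Our upper bounds use neither stationarity nor mixing.

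The noise enters only through
$$e_Q=\max_{P\in N(Q)}|\xi_P|,\qquad x_Q=e_Q\,1\{e_Q>t_Q\}.$$
Under (1),
$$Ex_Q\le t_Q^{1-p}\sum_{P\in N(Q)}E|\xi_P|^p\le9\sigma^p\tau^{1-p}w_Q .\tag{4}$$

### 3.4. Convergence rate of the estimator

**Lemma 3.4.1.** *For every $\theta\in\Theta(L)$ and every array $(\xi_s)$,*
$$\lambda(\hat\theta_\tau\Delta\theta)\le CLn\tau+16\sum_{Q\in\mathcal D,\ w_Q>\tau}x_Q .$$

*Proof.* Let $w_0$ be the power of two in $[72\tau,144\tau)$. If $w_0>n$, then $n^2\le144Ln\tau$ and there is nothing to prove. Otherwise form a pruned tree by splitting $Q$ exactly when it is mixed, undecided and of side greater than $w_0$. All squares of this tree belong to $\mathcal D$. We bound the terms in Lemma 3.2.1.

*Internal squares.* These are undecided. Truncation fixes $m_Q$ and does not increase distances, so $r_Q\le(|\xi_Q|-t_Q)_+\le x_Q$.

*Leaves of side $w_0$.* Each has $d_Q+\iota_Q\le2w_0^2$. By Lemma 3.1.1, their total is at most $CLn\tau$.

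*Larger leaves.* Such a leaf is cold, hot or not mixed. In the first two cases $d_Q$ equals $m_Q$ or $|Q|-m_Q$, and in the last case $\iota_Q=0$. Thus $\iota_Q\le d_Q$. Each of the three definitions of $I_Q$ also gives $d_Q\le t_Q+e_Q$. If $e_Q>t_Q$, it follows that $d_Q\le2x_Q$.

Suppose instead that $e_Q\le t_Q$. A square that is not mixed then passes one of the two tests in Step 1, so the leaf is cold or hot. If it is cold, then $m_P\le2t_Q$ for every $P\in N(Q)$. For $s\in Q$, all nodes of $B(s,w_Q)$ lie in $Q^*$, which contains at most $18\tau w_Q$ nodes of $\theta$. Hence all the $d_Q=m_Q$ nodes of $\theta\cap Q$ are thin. If the leaf is hot, the same argument applies to its $d_Q$ nodes of $\theta^c$. The leaves are disjoint, so Lemma 3.1.2 bounds the sum of these $d_Q$ by $CLn\tau$.

This proves the stated bound for the number of mislabeled nodes. A pixel that does not meet $\partial\theta$ lies on the same side as its node. At most $8Ln$ pixels meet $\partial\theta$, so the bound extends to $\lambda(\hat\theta_\tau\Delta\theta)$. □

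**Theorem 3.4.1.** *Let $p\ge2$, $\sigma>0$ and $L,\tau\ge1$. For all $\theta\in\Theta(L)$ and $\xi\in\mathcal N_p(\sigma)$,*
$$R(\hat\theta_\tau;\theta,\xi)\le\frac{CL}n\Big\{\tau+\frac{\sigma^p}{\tau^{p-1}}\log\Big(2+\frac n{L\tau}\Big)\Big\}.$$

*Proof.* Take expectations in Lemma 3.4.1, and apply (4) and (2). □

The choice $\tau=\sigma(\log1/\delta)^{1/p}$ gives the upper bound in Theorem 1.1. The choice $\tau=(\log n)^{1/p}$ uses neither $L$ nor $\sigma$, and for $n\ge4$ it gives risk at most $CL(1+\sigma^p)(\log n)^{1/p}/n$.

### 3.5. Unknown means

Here we add the area condition of [13].

**RC3:** $\epsilon_0\le n^{-2}\lambda(\theta)\le1-\epsilon_0$.

Let $K\le n$ be a power of two. Let $\hat\mu_1$ and $\hat\mu_2$ be the largest and smallest averages of $Y$ over the $K^2$ dyadic squares of side $n/K$. Define $\tilde\theta$ by applying the algorithm to
$$\hat Z_s=\frac{Y_s-\hat\mu_2}{\hat\mu_1-\hat\mu_2},$$
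with $\tilde\theta=\emptyset$ if the denominator vanishes. The cost is still $O(n^2)$.

**Theorem 3.5.1.** *In the setting of Theorem 3.4.1, assume RC3 and $K>8L/\epsilon_0$. Then*
$$R(\tilde\theta;\theta,\xi)\le\frac{CL}n\Big\{\tau+\frac{(4\sigma)^p}{\tau^{p-1}}\log\Big(2+\frac n{L\tau}\Big)\Big\}+\frac{C\sigma K^2\log(2L)}n .$$

*Proof.* The squares of side $n/K$ that meet $\partial\theta$ occupy a fraction at most $8L/K<\epsilon_0$ of $\Omega$. Hence some square of this side lies in $\theta$, and another lies in $\theta^c$. Let $\eta$ be the maximum of $|\xi_Q|/|Q|$ over the $K^2$ squares. Then
$$\hat\mu_i=\mu_i+(\mu_1-\mu_2)\eta_i,\qquad|\eta_i|\le\eta .$$
Bounding a maximum of squares by their sum gives $E\eta\le\sigma K^2/n$.

If $\eta>1/4$, the normalized loss is at most $4\eta$. Suppose $\eta\le1/4$. The effective noise is
$$\hat\xi_s=\hat Z_s-1_\theta(s)=\frac{\xi_s-\eta_11_\theta(s)-\eta_21_{\theta^c}(s)}{1+\eta_1-\eta_2},$$
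so $|\hat\xi_Q|\le2|\xi_Q|+2\eta|Q|$. The corresponding quantity $\hat x_Q$ therefore satisfies
$$\hat x_Q\le4e_Q1\{4e_Q>t_Q\}+4\eta|Q|.$$
Lemma 3.4.1 is deterministic, so it applies to $\hat\xi$. Bound the first term by (4), applied to $4\xi$, and sum both terms using (2). □

Take $\tau=(\log n)^{1/p}$ and $K\asymp(\log n)^{1/(2p)}$. The estimate then uses only the data and $p$. For all fixed $L$, $\sigma$ and $\epsilon_0$, its risk is $O((\log n)^{1/p}/n)$.

## 4. LOWER BOUNDS

We normalize spectral densities so that uncorrelated noise of variance one has density one. Suppose that a centered, strictly stationary field $\zeta$ has spectral density $F\le v$. Add an independent centered stationary Gaussian field $G$ with density $v-F$. The sum is strictly stationary and uncorrelated, with variance $v$. We call this operation *whitening*.

### 4.1. A difficult noise field

Replacing $\sigma$ by its integer part changes the lower bound only by a constant, so assume that $\sigma$ is an integer. For $j\ge1$ and a constant $\gamma\in(0,1]$, put
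$$h_j=4^j\sigma,\qquad\rho_j=\lceil j^{1/p}\rceil\sigma,\qquad\nu_j=\frac\gamma{jh_j^2}.$$
Then $\rho_j\le h_j$, $\rho_j^2\le4\sigma^2j$ and $\rho_j^p\le(2\sigma)^pj$. Define
$$U_j=(0,\rho_j]\times(h_j,2h_j],\qquad D_j=(0,\rho_j]\times(-2h_j,-h_j],\qquad\psi_j=1_{U_j}-1_{D_j}.$$
Let $\Pi_{j,x}$, for $j\ge1$ and $x\in\mathbb Z^2$, be independent Poisson variables with means $\nu_j$, and set
$$\zeta_s=\sum_{j\ge1}\sum_{x\in\mathbb Z^2}\Pi_{j,x}\,\psi_j(s-x).$$
Since $\sum_j\nu_j\rho_jh_j<\infty$, each $\zeta_s$ is the difference of two Poisson variables with the same finite mean. The field is centered and strictly stationary.

**Lemma 4.1.1.** *The spectral density of $\zeta$ is at most $v=500\gamma\sigma^2$. For a sufficiently small $\gamma$ depending only on $p$, the whitened field $\xi=\zeta+G$ belongs to $\mathcal N_p(\sigma)$.*

*Proof.* The density is $F=\sum_j\nu_j|\hat\psi_j|^2$, where $\hat\psi_j(\omega)=\sum_s\psi_j(s)e^{is\cdot\omega}$ for $\omega\in[-\pi,\pi]^2$. Put $u_j=h_j|\omega_2|$. Summing a geometric series in the vertical direction gives
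$$|\hat\psi_j(\omega)|\le\rho_j\min(h_j,\pi/|\omega_2|)\min(2,3u_j)\le2\pi\rho_jh_j\min(u_j,u_j^{-1}).$$
Since $u_{j+1}=4u_j$,
$$F\le16\pi^2\gamma\sigma^2\sum_j\min(u_j,u_j^{-1})^2\le48\pi^2\gamma\sigma^2\le v .$$

Let $Q$ be a square of side $w$, and put $g_{j,x}=\sum_{s\in Q}\psi_j(s-x)$. Because $\sum_xg_{j,x}=0$, we have $\zeta_Q=\sum_{j,x}(\Pi_{j,x}-\nu_j)g_{j,x}$.

Rosenthal's inequality [15] states that independent centered variables satisfy
$$E\Big|\sum X_i\Big|^p\le C_p\Big\{\Big(\sum EX_i^2\Big)^{p/2}+\sum E|X_i|^p\Big\}.$$
Also $E|\Pi_{j,x}-\nu_j|^p\le C_p\nu_j$, since $\nu_j\le1$. Hence
$$E|\zeta_Q|^p\le C_p\Big\{(vw^2)^{p/2}+\sum_j\nu_j\sum_x|g_{j,x}|^p\Big\}.$$

Write $g_{j,x}=\alpha(x_1)\beta(x_2)$, where $\alpha$ is the horizontal overlap of the pattern with $Q$ and $\beta$ is the signed vertical overlap. We have $0\le\alpha\le\rho_j$ and $\sum\alpha=\rho_jw$, so $\sum\alpha^p\le\rho_j^pw$. Moreover $|\beta|\le\min(h_j,w)$. It vanishes unless $(x_2-2h_j,x_2+2h_j)$ contains the height of the top or bottom edge of $Q$, which happens for at most $8h_j$ values of $x_2$. Therefore
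$$\nu_j\sum_x|g_{j,x}|^p\le8\gamma(2\sigma w)^p\min\{(h_j/w)^{p-1},\,w/h_j\}.$$
The minima have a bounded sum over $j$. Finally, $G_Q$ is Gaussian with variance at most $vw^2$. Thus $E|\xi_Q|^p\le C_p\gamma(\sigma w)^p$, and we choose $\gamma\le1/C_p$. □

### 4.2. The minimax lower bound

We attach to a straight boundary a few copies of the patterns that occur in the noise. There are about $\log(1/\delta)$ available scales. The patterns at each scale use a small share of the permitted length, and their width $\rho_j$ supplies the logarithmic factor.

**Theorem 4.2.1.** *Let $\xi$ be the field of Lemma 4.1.1. If $L\ge4$ and $\delta=\sigma L/n\le1/32$, then every estimate satisfies*
$$\sup_{\theta\in\Theta(L)}R(\hat\theta;\theta,\xi)\ge c_p\,\delta(\log1/\delta)^{1/p}.$$

*Proof.* Put $k=\lfloor L/4\rfloor\ge L/8$ and $H=\lfloor n/(2k)\rfloor\ge n/L$. Start from the striped region
$$\theta^0=(0,n]\times\bigcup_{i=0}^{k-1}(2iH,(2i+1)H].$$
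Its boundary lies on a serpentine path of length at most $2kn$. Let $y_i=(2i+1)H$ be the heights of the upper edges of the stripes.

Let $T$ be the largest integer with $8Th_T\le n/L$. Then $T\ge1$ and $T\ge c\log(1/\delta)$. We use the scales $T/2<j\le T$, over which $1/2\le\sum1/j\le1$.

*Cells.* For each $i$ and each such $j$, take $\lfloor n/(8jh_j)\rfloor\ge n/(16jh_j)$ disjoint intervals $(u,u+8jh_j]\subset(0,n]$ with integer endpoints. Each triple $B=(i,j,u)$ is a *cell*, with anchor set
$$X_B=\{x\in\mathbb Z^2:\ u<x_1\le u+2jh_j,\ \ y_i\le x_2<y_i+h_j/2\}.$$
Thus $|X_B|=jh_j^2$ and $\nu_j|X_B|=\gamma$.

For $x\in X_B$, the rectangles $x+U_j$ and $x+D_j$ lie horizontally within the interval of the cell. Their heights relative to $y_i$ lie in $(h_j,5h_j/2)$ and $(-2h_j,-h_j/2)$, respectively. Since $h_{j+1}=4h_j$ and $8h_T\le H$, different cells use disjoint parts of $\Omega$. Also, $x+U_j$ is outside $\theta^0$ and $x+D_j$ is inside it.

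*Prior.* Independently for each cell, do nothing with probability $1/2$. Otherwise choose $x$ uniformly in $X_B$, add $x+U_j$ to the region, and remove $x+D_j$. This adds $\psi_j(\cdot-x)$ to the indicator of the region. The prior is independent of the noise.

A detour of length at most $16h_j$ from the line at height $y_i$ traces both rectangles. All detours together have length at most
$$k\sum_j\frac{n}{8jh_j}\,16h_j\le2kn .$$
The total length is at most $4kn\le Ln$, so every resulting region belongs to $\Theta(L)$.

*Bayes risk.* For each cell, let $V_B$ be the point configuration on $X_B$ formed by the noise counts $(\Pi_{j,x})_{x\in X_B}$ together with the chosen anchor, if there is one. Give the statistician every $V_B$, all remaining Poisson counts, and $G$. These determine $Z$. The variables of one cell are independent of all the others.

For $x\in X_B$, the configuration $V_B=\{x\}$ arises in two ways:

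- The anchor $x$ was chosen and there is no noise point. This has probability $e^{-\gamma}/(2|X_B|)$, and then $x+U_j\subset\theta$.
- No anchor was chosen and the only noise point is $x$. This has probability $\gamma e^{-\gamma}/(2|X_B|)$, and then $x+U_j$ is disjoint from $\theta$.

The statistician has the same information in the two cases. The two corresponding losses on $x+U_j$ add up to its area $\rho_jh_j$. Summing over $x$, the expected loss in the cell is at least $\frac12\gamma e^{-\gamma}\rho_jh_j$. Summing over the cells,
$$E\lambda(\hat\theta\Delta\theta)\ge\frac{\gamma e^{-\gamma}}{32}\,kn\sum_{T/2<j\le T}\frac{\rho_j}j\ge c_pLn\sigma T^{1/p}.$$
Divide by $n^2$. □

Theorems 3.4.1 and 4.2.1 prove Theorem 1.1. The noise in the lower bound has marginal exponential moments of every order, so the logarithm is not caused by a heavy-tailed marginal law.

### 4.3. Independent data

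For comparison we record a standard entropy bound.

**Lemma 4.3.1.** *Let $L,\sigma\ge1$ and $\delta\le1/32$. If the $\xi_s$ are independent and centered, with variances at most $\sigma^2$, then some estimate has risk at most $C\delta$ throughout $\Theta(L)$.*

*Proof.* Let $w$ be the power of two in $[4\sigma,8\sigma)$, and put $M=8Ln/w$. For $\vartheta\in\Theta(L)$, let $\vartheta^w$ be the union of the dyadic squares of side $w$ contained in $\vartheta$.

There are at most $e^{CM}$ sets $\vartheta^w$. Indeed, the path, projected onto $[0,n]^2$, meets a set of at most $M$ grid squares connected through edges or corners, and there are at most $e^{CM}$ such sets. The remaining squares form at most $4M+1$ edge-connected groups, each lying on one side of the boundary.

Label $Q$ as inside if $Z_Q>|Q|/2$, and select the set $\vartheta^w$ that contradicts the fewest labels. The labels are independent. By Chebyshev's inequality, each square not meeting $\partial\theta$ is mislabeled with probability at most $1/4$.

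Suppose a candidate differs from $\theta^w$ on $D\ge8M$ squares. In expectation at most $3D/8$ of their labels contradict $\theta^w$, whereas at least $D/2$ must do so for the candidate to be selected. By Hoeffding's inequality this has probability at most $e^{-D/32}$. A union bound shows that the selected set differs from $\theta^w$ on $O(M)$ squares in expectation. The risk is at most $CMw^2/n^2\le C\delta$. □

For fixed $L$ and $\sigma$, the order $1/n$ cannot be improved even without noise, because horizontal boundaries between two consecutive rows of nodes are indistinguishable.

### 4.4. Criterion functions

Let $\operatorname{pen}$ be any nonrandom function on unions of pixels, with values in $(-\infty,\infty]$ and not identically infinite. Consider
$$\check\theta\in\arg\max_\vartheta\Big\{\sum_{s\in\vartheta}(Z_s-z_0)-\operatorname{pen}(\vartheta)\Big\},\qquad z_0=\tfrac12\ \text{ or }\ z_0=\bar Z .\tag{5}$$
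With $z_0=1/2$ this is penalized least squares with known means, including graph cuts and penalized dyadic trees. With $z_0=\bar Z$ it includes maximization of $g_n$ over any candidate family closed under complements, the estimate being the side with the larger average.

**Theorem 4.4.1.** *For each $n\ge64$ there is a strictly stationary, centered, uncorrelated field $\xi$ of variance one such that every estimate (5) satisfies*
$$\sup_{\theta\in\Theta(4)}R(\check\theta;\theta,\xi)\ge c\,n^{-2/3}.$$

*Proof.* Put $\ell=\lfloor(n/4)^{1/3}\rfloor$ and $q=\lfloor n/(16\ell)\rfloor$. Let $W_1=0$, and let the increments $W_{l+1}-W_l$ be independent and uniform on $\{0,1\}$. Define a random chain of squares and its shift by
$$S=\bigcup_{l=1}^q((l-1)\ell,l\ell]\times(\ell W_l,\ell W_l+\ell],\qquad S'=S+(0,\ell).$$
These are disjoint subsets of $(0,n/8]^2$. Put $\psi=2(1_S-1_{S'})$.

*The noise.* Place independent copies of $\psi$ at the points of a Poisson process on $\mathbb Z^2$ with intensity $n^{-2}$ per site. Their sum is centered and has spectral density $n^{-2}E|\hat\psi|^2$.

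Write $z=e^{i\ell\omega_2}$ and $\kappa=|1+z|/2$. Then $|Ez^{W_l-W_{l'}}|=\kappa^{|l-l'|}$ and $|1-z|^2=4(1-\kappa^2)$. If $\kappa=1$, then $\hat\psi=0$. Otherwise
$$E|\hat\psi|^2\le4\ell^4\cdot4(1-\kappa^2)\cdot q\,\frac{1+\kappa}{1-\kappa}\le64q\ell^4\le n^2 .$$
Whitening with $v=1$ gives the field $\xi$, with Gaussian part $G$.

*The regions.* Let $a$ denote a random chain translated by a uniform anchor in $X=\{0,\dots,n/2-1\}^2$. Put
$$\theta_a=S_a\cup\big((0,n]\times(3n/4,n]\big).$$
The edges of the squares in $S_a$ have an Euler tour of length $4q\ell\le n/4$, so $\theta_a\in\Theta(4)$.

With probability $e^{-4}/4$, the Poisson process has exactly one point in $\{-n,\dots,n-1\}^2$ and that point lies in $X$. Conditionally on this event, the data have the law of
$$Z^{ab}=1_{\theta_a}+\psi_b+G,$$
where $b$ is an independent copy of $a$.

*Exchanging signal and noise.* Define $Z^{ba}$ with the same $G$, and put
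$$u=Z^{ab}-Z^{ba}=-(1_{S_a}-1_{S_b})+2(1_{S'_a}-1_{S'_b}).$$
Since $\sum_su_s=0$, the two data sets have the same $z_0$. Adding the two optimality inequalities in (5) cancels the penalties and gives
$$\langle1_{\check\theta^{ab}}-1_{\check\theta^{ba}},u\rangle\ge0 .$$
With probability at least $3/4$, the two translates of $(0,n/8]^2$ containing the patterns are disjoint. In that case $|u_s|\le2$ for all $s$, and $\langle1_{\theta_a}-1_{\theta_b},u\rangle=-2q\ell^2$. It follows that
$$\lambda(\check\theta^{ab}\Delta\theta_a)+\lambda(\check\theta^{ba}\Delta\theta_b)\ge q\ell^2 .$$
By symmetry, the risk averaged over $a$ is at least
$$\frac{e^{-4}}4\cdot\frac38\cdot\frac{q\ell^2}{n^2}\ge c\,n^{-2/3}.\qquad□$$

This noise belongs to $\mathcal N_2(1)$. On the same problem, the algorithm of §3.2 has risk $O(\sqrt{\log n}/n)$.

## 5. CONCLUDING REMARKS

A planar region with rectifiable boundary can be estimated in linear time, with no prescribed shape and with only a variance bound on block sums of the noise. For fixed length and noise level, the optimal rate is then $\sqrt{\log n}/n$. Under a $p$th moment bound it is $(\log n)^{1/p}/n$. The estimate succeeds by letting coarse block sums limit the mass that finer scales can distribute.

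The results concern two constant means in the plane, and we have not optimized the constants or carried out a numerical study. The difficult noise fields are not Gaussian, and our lower bounds make no claim about Gaussian noise or about mixing at a prescribed rate. When the means are unknown, we prove optimality in $n$ for fixed $L$, $\sigma$ and $\epsilon_0$, but not the joint dependence on $L$ and $\sigma$ given by Theorem 1.1.
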